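# Minimax Time-Averaged Error of Collaborative Spacecraft Servicing under Noisy Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent adaptive controllers steer $N$ servicing spacecraft toward a defunct target using partial relative positions and no dynamic model. This work determines how accurate any controller can be when those measurements carry white noise of intensity $\sigma^2$. The target is trackable and evolves autonomously on a compact set with topological entropy $h$. The servicers have unconstrained thrust and unknown second-order dynamics with globally bounded, uniformly continuous derivatives. Accuracy is measured by the long-run mean-square position error, weighted by the interaction matrix of the network. Its minimax value is
$$2\sigma^2(3N\lambda+h),$$
where $\lambda$ is the fastest growth rate allowed by the derivative bounds. For a fixed target, the formula holds to leading order as $\sigma\to0$. It is exact at every noise level if $h=0$, or if the worst case also ranges over all dilations of the target. The lower bound applies even to controllers that know the dynamics. It is attained by one model-free, though computationally impractical, controller that pools the measurements. Without communication, the lower bound holds with $Nh$ in place of $h$.

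## 1 Introduction

On-orbit inspection and repair can require several servicers to stay close to a vehicle that does not cooperate. Each servicer may see only some components of its displacement from that vehicle, velocities are not measured, and the forces are uncertain. Nino et al. [1] address this problem with a distributed observer and neural networks trained online. Under gain conditions and a rank condition called trackability, their analysis gives exponential convergence to a ball. An extension to heterogeneous first-order agents and several targets gives a guarantee of the same type [2]. These upper bounds do not indicate how much a better observer or learning rule could gain. With exact measurements, high gain makes the ball arbitrarily small (see Lemma 5). The question is therefore posed here with Gaussian sensor noise, which appears in [1] only in the simulation.

Several related limits are known. For a known minimum-phase linear plant, the least signal-to-noise ratio compatible with stabilization is twice the sum of the unstable poles [3]. Duncan's theorem [4] is used in [5] to express such limits as information rates, also for known nonlinear plants. Entropy bounds have been applied to adaptive control over a finite family of linear plants [6]. Minimax filtering regret equals a channel capacity [7], although in that setting the estimator does not steer the signal. Topological entropy governs control and estimation over digital links equipped with an encoder (e.g., [8, 9]), and effective resistance governs static estimation from relative measurements [10]. None of these results gives the optimal tracking error for unknown nonlinear plants without an encoder.

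To see what the answer should be, note that perfect tracking makes every sensor report pure noise. Information is obtained only through error. An error $e$ supplies at most $e^\top\mathcal He/(2\sigma^2)$ nats per unit time, where $\mathcal H$ is the interaction matrix of [1]. The instability of each servicer can consume $3\lambda$ nats per unit time, and the target can consume $h$ more.

This work shows that this budget is both necessary and sufficient for the time-averaged error, under the assumptions of Section 3. For known linear plants, the servicer term is the classical limit just described. Theorem 1 shows that, at small noise, the entropy of the target adds to it once for each group of servicers that operates in isolation. Theorem 2 attains the bound for a single group, with the same constant and no model, over the whole nonlinear class. The proofs adapt the counting argument of universal coding [11], exponential weighting over a cover [12, 13], and the ellipsoid covering method of [14].

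## 2 Notation and Preliminaries

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the norm of $L^2[0,T]$ by $\|\cdot\|_T$. Logarithms are natural, and $C$ denotes a constant that may change between lines. For $S\subseteq\mathcal V\triangleq\{1,\dots,N\}$, let $e_S\triangleq(e_i)_{i\in S}$.

### 2.1 Topological Entropy

Let $\varphi$ be a Lipschitz self-map of a compact set $K\subset\mathbb R^6$, and define
$$\mathcal B_n(x,\delta)\triangleq\{x'\in K:\|\varphi^jx-\varphi^jx'\|\le\delta\text{ for }0\le j<n\}.$$
Let $\operatorname{cov}(n,\delta)$ be the least number of these sets needed to cover $K$. The topological entropy is the finite number
$$h\triangleq\sup_{\delta>0}\limsup_{n\to\infty}n^{-1}\log\operatorname{cov}(n,\delta).$$
By the variational principle [15], $h$ is the supremum of the entropies $h_\nu$ of the ergodic invariant probability measures $\nu$. If $h_\nu>0$, the Brin–Katok theorem [16] gives
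$$\lim_{\delta\to0}\liminf_{n\to\infty}\,-n^{-1}\log\nu(\mathcal B_n(x,\delta))=h_\nu\quad\text{for }\nu\text{-almost every }x.\tag{1}$$

### 2.2 Signals in White Noise

Let $W$ be a standard Brownian motion and $\mathbb W$ the law of $\sigma W$ on $[0,T]$. A *drift functional* is a progressively measurable map $\alpha(t,y)$ that is continuous in $t$ for each continuous path $y$. It defines a measure of mass at most one by
$$dQ_\alpha\triangleq\exp\Big(\frac1{\sigma^2}\int_0^T\alpha^\top dy-\frac{\|\alpha\|_T^2}{2\sigma^2}\Big)\,d\mathbb W.\tag{2}$$
Any solution of $dY=\alpha(t,Y)dt+\sigma dW$ with $Y(0)=0$ has law $Q_\alpha$ [17, Theorem 7.7].

**Lemma 1.** *Let $dY=\alpha\,dt+\sigma dW$. Suppose that $\alpha$ and $\beta$ are drift functionals of $Y$, or that $\alpha$ is any progressively measurable process and $\beta=0$. Then, for every Borel set $A$ of paths,*
$$\frac{\mathbb E\|\alpha-\beta\|_T^2}{2\sigma^2}\ge\mathbb P(Y\in A)\log\frac1{Q_\beta(A)}-\log2.$$

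*Proof.* Assume that the left side is finite. In the first case,
$$\log\frac{dQ_\alpha}{dQ_\beta}(Y)=\frac1\sigma\int_0^T(\alpha-\beta)^\top dW+\frac{\|\alpha-\beta\|_T^2}{2\sigma^2},$$
so the left side equals the relative entropy of the law of $Y$ with respect to $Q_\beta$. In the second case, it bounds that relative entropy from above by [18, Proposition 1]. The log-sum inequality for $A$ and its complement completes the proof. ∎

**Lemma 2.** *Let $\mathsf m$ be a $\sigma$-finite measure on a set of parameters $\vartheta$, let $Q_T$ be path measures of mass at most one, and let the sets $A_{\vartheta,T}$ be jointly measurable in $(\vartheta,y)$. Suppose that*
$$\mathsf m\{\vartheta:y\in A_{\vartheta,T}\}\le CT^C\mathrm e^{-\mathcal IT}$$
*for all $y$ and all large integers $T$. Then $\liminf_TT^{-1}\log(1/Q_T(A_{\vartheta,T}))\ge\mathcal I$ for $\mathsf m$-almost every $\vartheta$.*

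*Proof.* By Tonelli's theorem, the sum of $T^{-C-2}\mathrm e^{\mathcal IT}Q_T(A_{\vartheta,T})$ over large integers $T$ is integrable in $\vartheta$. Its terms are therefore bounded for almost every $\vartheta$. ∎

## 3 Problem Formulation

### 3.1 System Dynamics

Let $q_i\in\mathbb R^3$ be Cartesian positions and $x_i\triangleq(q_i,\dot q_i)$. The target, indexed by $0$, and the servicers obey
$$\ddot q_0=f_0(x_0),\qquad\ddot q_i=f_i(x_i,x_0)+u_i,\quad i\in\mathcal V.\tag{3}$$
The dependence of $f_i$ on $x_0$ accommodates forces that involve the orbital motion of the target.

**Assumption 1.** The function $f_0$ is $C^1$, and $x_0(0)$ lies in a compact forward-invariant set $K$.

The pair $(f_0,K)$ is called a target, and $h$ denotes the entropy of its time-one map $\varphi$. The next assumption is a global form of the regularity that [1] uses on a compact domain.

**Assumption 2.** Each $f_i$ is Lipschitz on $\mathbb R^6\times K$ and has a uniformly continuous Jacobian with respect to $x_i$. Moreover, $\|\partial f_i/\partial q_i\|\le a$ and $\|\partial f_i/\partial\dot q_i\|\le b$, where $a>0$ and $b\ge0$.

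One admissible choice is
$$f_i=aq_i+b\dot q_i,\tag{4}$$
whose characteristic roots are $\lambda\triangleq\frac12\big(b+\sqrt{b^2+4a}\big)$ and $-a/\lambda$.

To quantify the instability of a general servicer, consider
$$\dot\Psi=\begin{bmatrix}0&I_3\\ \partial f_i/\partial q_i&\partial f_i/\partial\dot q_i\end{bmatrix}\Psi,\qquad\Psi(0)=I_6,\tag{5}$$
along any continuous path in $\mathbb R^6\times K$. Let $V_i(\theta)$ be the supremum over these paths of $\prod_{k=1}^6\max\{1,\varsigma_k\}$, where $\varsigma_k$ are the singular values of $\Psi(\theta)$. Define $\Lambda_i\triangleq\limsup_{\theta\to\infty}\theta^{-1}\log V_i(\theta)$.

**Lemma 3.** *Under Assumption 2, $\Lambda_i\le3\lambda$.*

*Proof.* Scale the position coordinates by $\sqrt a$, which does not affect $\Lambda_i$. At a vector $(z_1,z_2)$, the quadratic form of the matrix in (5) is then at most
$$2\sqrt a\,\|z_1\|\|z_2\|+b\|z_2\|^2\le\lambda(\|z_1\|^2+\|z_2\|^2),$$
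and it vanishes when $z_2=0$. Hence the symmetric part has at most three positive eigenvalues, each at most $\lambda$. By Liouville's formula, volumes of every dimension grow at rate at most $3\lambda$. The product defining $V_i$ is the largest volume expansion factor over all dimensions. ∎

### 3.2 Measurement Model

Let $e_i\triangleq q_0-q_i$. The servicers form an undirected graph with Laplacian $\mathcal L$, and servicer $i$ has an output matrix $C_i$, which is zero if it cannot sense the target. Servicer $i$ observes
$$dY_i=M_ie\,dt+\sigma\,dW_i,\tag{6}$$
where $\sigma>0$ and the $W_i$ are independent standard Brownian motions. The vector $M_ie$ stacks $C_ie_i$ and, for each neighbor $j$, the vector $(q_j-q_i)/\sqrt2$. The factor $1/\sqrt2$ accounts for each link being measured at both ends. Stacking the $M_i$ into $M$ yields the interaction matrix
$$\mathcal H\triangleq M^\top M=\mathcal L\otimes I_3+\operatorname{blkdiag}(C_1^\top C_1,\dots,C_N^\top C_N).$$

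**Assumption 3.** The graph is connected, and the target is trackable, i.e., $\sum_iC_i^\top C_i$ has rank three.

If $Me=0$, then all $e_i$ coincide and lie in every $\ker C_i$. Thus the smallest eigenvalue $\underline\lambda_{\mathcal H}$ of $\mathcal H$ is positive. The proofs use no other property of $M$, so unequal noise levels can be absorbed by rescaling its rows. Let $R_S$ be the principal submatrix of $\mathcal H^{-1}$ corresponding to $S$, and let $R_i\triangleq R_{\{i\}}$.

### 3.3 Control Objective

A *controller* is a progressively measurable map $u(t,y)$ of the measurement path, locally integrable in $t$ for each continuous $y$, for which the closed loop has a solution on $[0,\infty)$. No bound is placed on thrust or computation. Randomization can be included by appending zero rows to the $M_i$. Initial states are deterministic and unknown to the controller. Given an initial state and a path $y$, (3) determines $e(t,y)$, so $Me(t,y)$ is a drift functional.

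A controller has *$G$ isolated groups* if $\mathcal V$ is partitioned into $G$ nonempty sets $S$ such that $u_S$ depends only on $Y_S$. Unrestricted communication corresponds to $G=1$, and no communication to $G=N$.

The objective is to minimize the long-run value of $J_T$, where
$$\Sigma_T\triangleq\frac1T\,\mathbb E\int_0^Tee^\top dt,\qquad J_T\triangleq\frac1T\,\mathbb E\int_0^Te^\top\mathcal He\,dt.$$
Quadratic forms in $\Sigma_T$ are read as expectations of the corresponding squares and may be infinite.

## 4 Control Design

The design is given for any nonempty $S\subseteq\mathcal V$. It uses the pooled signal $Z\triangleq\mathcal H^{-1}M^\top Y$, so measurements are assumed to be relayed over the graph without delay. By (6), $Z_S$ equals $\int e_S\,dt$ plus a Brownian motion with covariance $\sigma^2R_S$ per unit time, whatever the other servicers do. Define $\langle v,v'\rangle_S\triangleq v^\top R_S^{-1}v'$, with norm $|\cdot|_S$.

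Time is divided into consecutive epochs $m=2,3,\dots$, and the controller and its clock restart in each epoch. Epoch $m$ has length $T_m$ and uses the parameters
$$T_m=m^{200},\qquad s=m^{-8},\qquad\Delta=m^{-14},\qquad\tau=m^{-25},\qquad B=m^5.\tag{7}$$
A linear loop with period $s$ keeps a shifted error $\xi\triangleq e_S+r$ within a known range. A predictor with period $\Delta$ chooses the offset $r$ to match $\xi$, which makes $e_S$ small. Since $\Delta\ll s^{3/2}$, $\xi$ will barely move between predictions. Since $\Delta\gg s^2$, the linear loop will reject the velocity-dependent forces caused by moving $r$.

### 4.1 Observer-based Inner Loop

Define the following matrices, which act on each scalar coordinate:
$$\mathbf A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad\mathbf b=\begin{bmatrix}1/2\\1\end{bmatrix},\quad\mathbf l=\begin{bmatrix}3/2\\1\end{bmatrix},\quad\mathbf c=\begin{bmatrix}1&\tfrac12\end{bmatrix},\quad\mathbf k=\begin{bmatrix}1&\tfrac32\end{bmatrix}.$$
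Both $\mathbf A-\mathbf{bk}$ and $\mathbf A-\mathbf{lc}$ have zero trace and determinant, so they are nilpotent. Let $\bar z_j\triangleq s^{-1}\int_{js}^{(j+1)s}(dZ_S+r\,dt)$. On $[js,(j+1)s)$, the input and observer are designed as
$$u_S=s^{-2}v_j+\ddot r,\qquad v_j=\mathbf k\hat X_j,\qquad\hat X_{j+1}=\mathbf A\hat X_j-\mathbf bv_j+\mathbf l\big(\bar z_j-\mathbf c\hat X_j+\tfrac16v_j\big),\tag{8}$$
with $\hat X_0=0$.

### 4.2 Function Approximation and Experts

The predictor averages a countable family of simulators, called experts. A *description* consists of:

- positive integers $\theta$, $\theta_0$ and $\kappa_i$ for $i\in S$, and a rational $\delta>0$;
- a nonempty finite list $\Gamma$ of polygonal curves $[0,\theta_0]\to\mathbb R^6$ with rational data;
- for each $i\in S$, a point $o_{i,0}$ of the grid $(\delta/2)\mathbb Z^6$;
- for each $i\in S$, a model $\hat f_i:\mathbb R^{12}\to\mathbb R^3$ whose components have the form
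$$z\mapsto\min_{p}\,(c_p+L\|z-p\|_1),\tag{9}$$
with finitely many rational points $p$ and rational $c_p$ and $L$.

Descriptions are written in a prefix-free binary code whose length is at most proportional to the number of digits in these data.

Let $t_l\triangleq1+l\theta$. An *expert* is a description together with two strings. The first selects $\lceil T_m/\theta_0\rceil$ curves from $\Gamma$, whose concatenation is a target estimate $\hat x_0$ with position component $\hat q_0$. The second contains an index in $\{1,\dots,\kappa_i\}$ for each $i\in S$ and each $l\ge1$ with $t_l<T_m$.

On $[t_l,t_{l+1})$, the expert integrates
$$\ddot{\hat q}_i=\hat f_i(\hat x_i,\hat x_0)+u_i,\qquad\hat x_i(t_l)=o_{i,l},\tag{10}$$
using the input actually applied. At time $t_{l+1}$, it takes the image under this flow of the closed $\delta$-ball around $o_{i,l}$ and lists lexicographically the grid points within $2\delta$ of that image. Its next index selects $o_{i,l+1}$ from the list. An index that is too large selects the last entry.

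For $k\Delta\ge1$, the prediction $p_k^\gamma$ of expert $\gamma$ is the point of the ball $\{|v|_S\le B\}$ nearest in $|\cdot|_S$ to
$$\big(\hat q_0(k\Delta)-\hat q_i(k\Delta)\big)_{i\in S}+r(k\Delta).$$
Earlier predictions are zero.

### 4.3 Adaptation Law

Give a description of code length $n$ the mass $2^{-n}$, divided equally among its experts. By Kraft's inequality, normalizing these masses to a probability distribution $\pi$ can only increase them. With $z_k\triangleq\Delta^{-1}\int_{k\Delta}^{(k+1)\Delta}(dZ_S+r\,dt)$, define
$$w_k^\gamma\propto\pi_\gamma\exp\Big(-\frac{\Delta}{2\sigma^2}\sum_{l<k}|z_l-p_l^\gamma|_S^2\Big),\qquad\sum_\gamma w_k^\gamma=1,\qquad r_k\triangleq\sum_\gamma w_k^\gamma p_k^\gamma.\tag{11}$$
On $[k\Delta,(k+1)\Delta)$, the offset is designed as
$$r(t)=r_{k-1}+\chi\big((t-k\Delta)/\tau\big)(r_k-r_{k-1}),\qquad r_{-1}=0,\tag{12}$$
where $\chi(t)=3t^2-2t^3$ on $[0,1]$ and $\chi=1$ afterward.

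Since $s/\Delta$ is an integer, the input on $[k\Delta,(k+1)\Delta)$ is determined at time $k\Delta$. The closed loop therefore has a unique global solution. The design depends only on $M$, $\sigma$ and $S$.

## 5 Performance Analysis

### 5.1 Lower Bound

Small mean-square error does not imply that two orbits are uniformly close. The next lemma shows that this distinction costs no entropy (cf. [19]). Write $q_0(\cdot;x)$ for the target position with initial state $x$.

**Lemma 4.** *Let Assumption 1 hold and $0\le h'<h$. There exist $D>0$ and a nonzero finite Borel measure $\mu$ on $K$ such that, for all large integers $T$ and all $x'\in K$,*
$$\mu\{x:\|q_0(\cdot;x)-q_0(\cdot;x')\|_T^2\le5DT\}\le\mathrm e^{-h'T}.\tag{13}$$

*Proof.* Choose an ergodic $\nu$ and a number $h''$ with $h'<h''<h_\nu$. By (1), there exist $\delta>0$, $T_0$ and a set $K'$ of positive measure such that $\nu(\mathcal B_T(x,2\delta))\le\mathrm e^{-h''T}$ for all $x\in K'$ and $T\ge T_0$. Let $\mu$ be the restriction of $\nu$ to $K'$.

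A position curve determines its initial state. By compactness, there is $c_0>0$ such that $\|x-x'\|\ge\delta$ implies $\int_0^1\|q_0(t;x)-q_0(t;x')\|^2dt\ge c_0$. Hence a point $x$ of the set in (13) satisfies $\|\varphi^jx-\varphi^jx'\|\ge\delta$ for at most $5DT/c_0$ indices $j<T$.

Cover $K$ by $n_0$ balls of radius $\delta$. Record these indices and, for each of them, a ball containing $\varphi^jx$. For sufficiently small $D$, the number of possible records is at most
$$\sum_{j\le5DT/c_0}\binom Tjn_0^j\le\mathrm e^{(h''-h')T}.$$
Points with the same record stay within $2\delta$ of each other for $T$ iterates. Each record therefore accounts for $\mu$-measure at most $\mathrm e^{-h''T}$. ∎

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let every servicer have the dynamics (4). Fix any controller, which may depend on the dynamics of all the spacecraft.*

*(a) For each $x_0(0)\in K$ and $c\in\mathbb R^{3N}$, and for Lebesgue-almost every initial state of the servicers,*
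$$\liminf_{T\to\infty}c^\top\Sigma_Tc\ge2\sigma^2\lambda\,c^\top\mathcal H^{-1}c.\tag{14}$$

*(b) Suppose that the controller has $G$ isolated groups. Let $0\le h'<h$, let $D$ be as in Lemma 4, and set $\mathcal I\triangleq3N\lambda+Gh'$. There are initial states with $x_0(0)\in K$ and arbitrarily small $e(0)$ and $\dot e(0)$ for which*
$$\liminf_{T\to\infty}J_T\ge\frac{2\sigma^2\mathcal I}{1+2\sigma^2\mathcal I/(\underline\lambda_{\mathcal H}D)}.\tag{15}$$

*Proof.* Since $T\Sigma_T$ is nondecreasing, it suffices to consider integer $T$.

(a) Let $c\ne0$ and $d\triangleq\mathcal H^{-1}c/(c^\top\mathcal H^{-1}c)$, so that $c^\top d=1$. Starting from any initial state, subtract $\vartheta d$ from the servicer positions and $\vartheta\lambda d$ from their velocities, where $\vartheta\in\mathbb R$. For each fixed path $y$, the resulting error is
$$e^\vartheta(t,y)=e^0(t,y)+\vartheta\mathrm e^{\lambda t}d.$$
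Hence the drift functional $\beta\triangleq M\big(e^\vartheta-(c^\top e^\vartheta)d\big)$ does not depend on $\vartheta$, and
$$\|Me^\vartheta-\beta\|^2=\frac{(c^\top e^\vartheta)^2}{c^\top\mathcal H^{-1}c}.$$

Let $A_{\vartheta,T}\triangleq\{y:\|c^\top e^\vartheta(\cdot,y)\|_T\le T\}$. For fixed $y$, the parameters with $y\in A_{\vartheta,T}$ form a set of diameter at most $2T/\|\mathrm e^{\lambda t}\|_T\le CT\mathrm e^{-\lambda T}$. By Lemma 2, for almost every $\vartheta$,
$$\liminf_TT^{-1}\log(1/Q_\beta(A_{\vartheta,T}))\ge\lambda.$$
If the left side of (14) is finite, Markov's inequality gives $\mathbb P(Y\in A_{\vartheta,T})\to1$ along a sequence that attains it. Lemma 1 then yields (14).

Thus (14) holds almost everywhere on each line in the direction $(d,\lambda d)$. Since $e(t,y)$ is affine in the initial state of the servicers, (2) shows that $c^\top\Sigma_Tc$ is a Borel function of that state. Fubini's theorem completes the proof of (a).

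(b) Take $x_0(0)=x\in K$, $e(0)=\vartheta\in\mathbb R^{3N}$ and $\dot e(0)=\lambda\vartheta$. For a servicer $i$ in a group $S$, solving (3) and (4) yields
$$e_i(t)=q_0(t;x)-L_-x\,\mathrm e^{-at/\lambda}+(\vartheta_i-L_+x)\,\mathrm e^{\lambda t}-U_i(t,y_S),\tag{16}$$
where $L_\pm$ are constant matrices and $U_i$ is the response to the input from rest. Define
$$A^S_{x,\vartheta_S,T}\triangleq\{y_S:\|e_S\|_T^2\le DT\}.$$
Fix $y_S$, and call $(x,\vartheta_S)$ compatible if $y_S$ belongs to this set. For each $x$, the compatible $\vartheta_S$ form a set of diameter at most $C\sqrt T\mathrm e^{-\lambda T}$.

Now take two compatible pairs with target states $x$ and $x'$. By (16), their errors $e_i$ differ by $\omega(t)+v\mathrm e^{\lambda t}$ for some $v\in\mathbb R^3$, where
$$\omega(t)\triangleq q_0(t;x)-q_0(t;x')-L_-(x-x')\mathrm e^{-at/\lambda}.$$
Since $K$ is compact, $\|\omega(t)\|\le C$. The orthogonal projection of $\omega$ onto $\{v\mathrm e^{\lambda t}:v\in\mathbb R^3\}$ in $L^2[0,T]$ therefore has norm at most
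$$C\,\frac{\int_0^T\mathrm e^{\lambda t}dt}{\|\mathrm e^{\lambda t}\|_T}\le C\sqrt{2/\lambda}.$$
The orthogonal remainder has norm at most $\|\omega+v\mathrm e^{\lambda t}\|_T\le2\sqrt{DT}$. Consequently, for large $T$,
$$\|q_0(\cdot;x)-q_0(\cdot;x')\|_T\le2\sqrt{DT}+C\le\sqrt{5DT}.$$
By Lemma 4, the compatible pairs have $(\mu\times\text{Lebesgue})$-measure at most $CT^{3|S|/2}\mathrm e^{-(3|S|\lambda+h')T}$.

Lemma 2 now shows that, for almost every $(x,\vartheta)$ and every group,
$$\liminf_TT^{-1}\log\big(1/\mathbb W(A^S_{x,\vartheta_S,T})\big)\ge3|S|\lambda+h'.$$
Such pairs include arbitrarily small $\vartheta$. Fix one, and let $J\triangleq\liminf_TJ_T$. If $J\ge\underline\lambda_{\mathcal H}D$, then (15) holds. Otherwise, use Markov's inequality in the form
$$\mathbb P(Y_S\in A^S_{x,\vartheta_S,T})\ge1-J_T/(\underline\lambda_{\mathcal H}D).$$
Apply the second case of Lemma 1 to each $Y_S$ and sum over the groups. Since $\sum_i\|M_ie\|^2=e^\top\mathcal He$, this yields
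$$J\ge2\sigma^2\mathcal I\big(1-J/(\underline\lambda_{\mathcal H}D)\big),$$
which is (15). ∎

### 5.2 Upper Bound

In this subsection, Assumptions 1–3 hold and the servicers in $S$ use the controller of Section 4. Constants may depend on the dynamics, $M$, $\sigma$ and the initial state, but not on $m$. Let $\mathcal F_t$ be the noise filtration, indexed by the epoch clock. Let $X_j\triangleq(\xi(js),s\dot\xi(js))$, and let $n_j\sim\mathcal N(0,\sigma^2R_S/s)$ be the noise in $\bar z_j$.

**Lemma 5.** *Let $\psi_j\triangleq s\int_{js}^{(j+1)s}(1+\|r\|+\|\dot r\|)\,dt$. For sufficiently small $s$,*
$$\Xi_j\triangleq\max_{[js,(j+1)s]}\big(\|\xi\|+s\|\dot\xi\|\big)\le C2^{-j}\|X_0\|+C\sum_{l\le j}2^{l-j}(\|n_l\|+\psi_l).$$

*Proof.* By (3) and (8), $\ddot\xi=F-s^{-2}v_j$, where $F_i\triangleq f_0(x_0)-f_i(x_i,x_0)$ and $\|F\|\le C(1+\|e_S\|+\|\dot e_S\|)$. Let $\phi_j\triangleq s\int_{js}^{(j+1)s}\|F\|dt$ and $\zeta_j\triangleq(X_j,X_j-\hat X_j)$. Integrating over one period gives
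$$X_{j+1}=\mathbf AX_j-\mathbf bv_j+O(\phi_j),\qquad\bar z_j=\mathbf cX_j-\tfrac16v_j+n_j+O(\phi_j),$$
and hence
$$\zeta_{j+1}=\begin{bmatrix}\mathbf A-\mathbf{bk}&\mathbf{bk}\\0&\mathbf A-\mathbf{lc}\end{bmatrix}\zeta_j+O(\phi_j+\|n_j\|).$$
Also, $\Xi_j\le C(\|\zeta_j\|+\phi_j)$ and $\phi_j\le C(s\Xi_j+\psi_j)$. For small $s$, these imply $\Xi_j\le C(\|\zeta_j\|+\psi_j)$ and $\phi_j\le C(s\|\zeta_j\|+\psi_j)$.

The displayed matrix is nilpotent, so it has operator norm at most $1/4$ in some fixed norm $\|\cdot\|'$. For small $s$, it follows that $\|\zeta_{j+1}\|'\le\frac12\|\zeta_j\|'+C(\|n_j\|+\psi_j)$. Iteration gives the claim. ∎

In particular, without noise and with $r=0$, the inner loop alone has ultimate error $O(s^2)$.

**Lemma 6.** *Throughout epoch $m$, $(\mathbb E\|\xi(t)\|^4)^{1/4}=O(m^5)$. There are events $\mathcal E_m$ and a constant $c_1>0$ such that $\mathbb P(\mathcal E_m^c)=O(\mathrm e^{-c_1m})$ and, on $\mathcal E_m$, for $1\le t\le T_m$ and $i\in S$,*
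$$\|\xi\|=O(m^{9/2}),\qquad\Delta\|\dot\xi\|=O(m^{-3/2}),\qquad\|x_i\|=O(m^{30}).\tag{17}$$

*Proof.* By (11) and (12), $|r|_S\le B$, and $r$ has variation $O(B)$ in each period of length $\Delta$. Hence $\psi_j=O(Bs^2/\Delta)=O(m^3)$. The noises $n_j$ are Gaussian with standard deviation $O(m^4)$.

Let $\varrho_m\triangleq(\mathbb E\|X_0\|^4)^{1/4}$ in epoch $m$. Each $\varrho_m$ is finite by Grönwall's inequality. At the end of an epoch, $\dot r=0$ and $\|r\|=O(B)$, and the next value of $s$ is smaller. Lemma 5 therefore gives $\varrho_{m+1}\le\frac12\varrho_m+O(m^5)$ for large $m$. Thus $\varrho_m=O(m^5)$, and the moment bound follows from Lemma 5.

Let $\mathcal E_m$ be the event that $\|X_0\|\le2^m$ and that $\|n_j\|\le m^{9/2}$ for all $m^{208}$ indices $j$ of the epoch. Markov's inequality and the Gaussian tail bound give the stated probability. For $t\ge1$, one has $j\ge m^8$, so Lemma 5 gives $\|\xi\|+s\|\dot\xi\|=O(m^{9/2})$ on $\mathcal E_m$. Together with $\|\dot r\|=O(B/\tau)=O(m^{30})$, this yields (17). ∎

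Let $\bar\xi_k$ be the average of $\xi$ over $[k\Delta,(k+1)\Delta]$. The next lemma finds an accurate expert whose prior mass is not too small.

**Lemma 7.** *Fix $\varepsilon>0$. For all large $m$, there is a random expert $\gamma^*$, with predictions $p_k^*$, such that:*

1. *each $p_k^*$ is $\mathcal F_{k\Delta}$-measurable;*
2. *on $\mathcal E_m$, $|p_k^*-\bar\xi_k|_S\le\varepsilon$ whenever $k\Delta\ge1$;*
3. *for every outcome, $\log(1/\pi_{\gamma^*})\le\big(h+\sum_{i\in S}\Lambda_i+(N+2)\varepsilon\big)T_m$.*

*Proof.* The constants $\theta,\delta,\delta',\theta_0$ are chosen in that order and do not depend on $m$.

*Step 1: the number of indices.* Choose $\theta$ so large that
$$\kappa_i\triangleq\lceil24^6V_i(\theta)\rceil\le\mathrm e^{(\Lambda_i+\varepsilon)\theta},\qquad i\in S.$$
Let $\Phi$ be the time-$\theta$ solution map of servicer $i$ for any integrable input and any target orbit. Over this time, solutions with the same input separate by at most a constant factor $C_\theta$. By Assumption 2 and Grönwall's inequality applied to (5), $\nabla\Phi$ has a modulus of continuity that is independent of the input and orbit.

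Hence, for small $\delta$, the image under $\Phi$ of any $\delta$-ball lies within $\delta$ of an ellipsoid with semiaxes $\delta\varsigma_k$, where $\prod_k\max\{1,\varsigma_k\}\le V_i(\theta)$. Consider the grid points within $4\delta$ of this ellipsoid. The cubes of side $\delta/2$ centered at them lie in a box with half-sides $(\varsigma_k+5)\delta$. Their number is therefore at most
$$\prod_{k=1}^64(\varsigma_k+5)\le\kappa_i.\tag{18}$$
Fix such a rational $\delta$, small enough that also $\|R_S^{-1/2}\|\sqrt N(C_\theta+2)\delta\le\varepsilon/2$.

*Step 2: the models.* Extend $f_i$ to a Lipschitz function on $\mathbb R^{12}$, and let the integer $L$ bound the Lipschitz constants of its components. Let $\delta'\in(0,\delta]$. In (9), take a rational mesh covering $\{\|x_i\|\le m^{31}\}\times K$, and let $c_p$ be rounded values of the relevant component of $f_i$. The approximation error is at most the rounding error plus $2L$ times the $\ell_1$ distance to the mesh. Thus a spacing and precision independent of $m$ give $\|\hat f_i-f_i\|\le\delta'$ on that set. The model has $O(m^{186})$ mesh points and code length $O(m^{187})$.

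Suppose that $\|\hat x_0-x_0\|\le\delta'$. Compare a true solution that stays in $\{\|x_i\|\le m^{31}\}$ with the model solution having the same initial state and input. By Grönwall's inequality, they differ over time $\theta$ by at most $C\delta'$, where $C$ depends only on $L$ and $\theta$. Fix $\delta'$ so that this difference is at most $\delta$.

By the definition of $h$ and uniform continuity of the target flow on $[0,1]\times K$, there exist $\theta_0$ and a list $\Gamma$ with $|\Gamma|\le\mathrm e^{(h+\varepsilon)\theta_0}$ that approximates every orbit segment of length $\theta_0$ uniformly within $\delta'$.

*Step 3: the expert.* Choose the first string so that $\|\hat x_0-x_0\|\le\delta'$ throughout the epoch. This choice is deterministic. Let $o_{i,0}$ be the grid point nearest to $x_i(1)$ if $\|x_i(1)\|\le m^{31}$, and zero otherwise. At each later time $t_l$, select the grid point nearest to $x_i(t_l)$ if it is among the first $\kappa_i$ entries of the list, and select index one otherwise. Ties are broken lexicographically. These choices are causal, which proves property 1.

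Property 3 holds for large $m$ because
$$\log(1/\pi_{\gamma^*})\le O(m^{187})+\lceil T_m/\theta_0\rceil\log|\Gamma|+(T_m/\theta)\sum_{i\in S}\log\kappa_i.$$

*Step 4: accuracy.* Every point of $\mathbb R^6$ is within $\delta$ of the grid. On $\mathcal E_m$, the inequality $\|o_{i,l}-x_i(t_l)\|\le\delta$ therefore holds for $l=0$. Suppose that it holds for $l$. By (17), all true solutions from the $\delta$-ball around $o_{i,l}$ stay in $\{\|x_i\|\le m^{31}\}$ until $\min\{t_{l+1},T_m\}$. By Step 2, the corresponding model solutions stay within $\delta$ of them.

If $t_{l+1}<T_m$, the next list thus lies within $4\delta$ of the ellipsoid from Step 1 and has at most $\kappa_i$ entries by (18). It contains the grid point nearest to $x_i(t_{l+1})$, because that point is within $2\delta$ of the model image of $x_i(t_l)$. This completes the induction.

It follows that $\|\hat x_i-x_i\|\le(C_\theta+1)\delta$ for $t\ge1$. The prediction before projection is therefore within $\varepsilon/2$ of $\xi(k\Delta)$ in $|\cdot|_S$. By (17), $|\xi(k\Delta)|_S\le B$ for large $m$, so projection does not increase this distance. Since $|\xi(k\Delta)-\bar\xi_k|_S=O(m^{-3/2})$, property 2 follows. ∎

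**Theorem 2.** *Let Assumptions 1–3 hold, and let the servicers in $S$ use the controller (7)–(12). For every $\sigma>0$ and every initial state with $x_0(0)\in K$,*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Te_S^\top R_S^{-1}e_S\,dt\le2\sigma^2\Big(h+\sum_{i\in S}\Lambda_i\Big)\le2\sigma^2(3|S|\lambda+h).\tag{19}$$
*In particular, $S=\mathcal V$ gives $\limsup_TJ_T\le2\sigma^2(3N\lambda+h)$.*

*Proof.* Fix $\varepsilon>0$ and a large epoch $m$. Let $\mathbb E_k$ denote expectation conditional on $\mathcal F_{k\Delta}$, and let $\bar e_k\triangleq\bar\xi_k-r_k$. The input on the $k$th interval is determined at its start, so $\bar\xi_k$ is $\mathcal F_{k\Delta}$-measurable. Conditionally on $\mathcal F_{k\Delta}$, therefore, $z_k\sim\mathcal N(\bar\xi_k,\sigma^2R_S/\Delta)$.

Define
$$\ell_k(p)\triangleq\frac{\Delta}{2\sigma^2}\big(|z_k-r_k|_S^2-|z_k-p|_S^2\big).$$
For bounded $\mathcal F_{k\Delta}$-measurable $p$, Gaussian integration gives
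$$\mathbb E_k\ell_k(p)=\frac{\Delta}{2\sigma^2}\big(|\bar e_k|_S^2-|\bar\xi_k-p|_S^2\big),\qquad\mathbb E_k\mathrm e^{\ell_k(p)}=\exp\Big(\frac\Delta{\sigma^2}\langle p-r_k,\bar e_k\rangle_S\Big).\tag{20}$$
By (11), the following sum telescopes for every outcome:
$$\sum_k\log\sum_\gamma w_k^\gamma\mathrm e^{\ell_k(p_k^\gamma)}=\log\sum_\gamma\pi_\gamma\mathrm e^{\sum_k\ell_k(p_k^\gamma)}\ge\sum_k\ell_k(p_k^*)-\log\frac1{\pi_{\gamma^*}}.\tag{21}$$

Under the weights $w_k$, the quantity $\langle p_k^\gamma-r_k,\bar e_k\rangle_S$ has mean zero and lies in an interval of length $2B|\bar e_k|_S$. Jensen's inequality, (20) and Hoeffding's lemma yield
$$\mathbb E_k\log\sum_\gamma w_k^\gamma\mathrm e^{\ell_k(p_k^\gamma)}\le\frac{B^2\Delta^2}{2\sigma^4}|\bar e_k|_S^2.\tag{22}$$
All terms are integrable by Lemma 6. Taking expectations in (21), and using (20), (22) and property 1 of Lemma 7, gives
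$$\Big(1-\frac{B^2\Delta}{\sigma^2}\Big)\,\mathbb E\sum_k\Delta|\bar e_k|_S^2\le\mathbb E\sum_k\Delta|\bar\xi_k-p_k^*|_S^2+2\sigma^2\,\mathbb E\log\frac1{\pi_{\gamma^*}}.\tag{23}$$

Here $B^2\Delta=m^{-4}$. By Lemma 6 and the Cauchy–Schwarz inequality, the interval $[0,1]$ and the event $\mathcal E_m^c$ contribute at most
$$O(m^{10})\big(1+T_m\,\mathbb P(\mathcal E_m^c)^{1/2}\big)=o(T_m)\tag{24}$$
to the first term on the right. That term is therefore at most $(\varepsilon^2+o(1))T_m$.

On the $k$th interval,
$$e_S=\bar e_k+(\xi-\bar\xi_k)+(r_k-r).$$
The middle term has expected square integral $o(T_m)$ over the epoch, by (17) and the estimate in (24). The last term has square integral at most $4B^2(\tau/\Delta)T_m=4T_m/m$. The triangle inequality in $L^2$, (23) and property 3 of Lemma 7 now give
$$\limsup_{m\to\infty}\frac1{T_m}\mathbb E\int_0^{T_m}|e_S|_S^2\,dt\le\varepsilon^2+2\sigma^2\Big(h+\sum_{i\in S}\Lambda_i+(N+2)\varepsilon\Big).$$
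The controller does not depend on $\varepsilon$, so let $\varepsilon\to0$. Each epoch has finite cost and $T_{m+1}=o(\sum_{j\le m}T_j)$, so the bound passes to averages over the whole time axis. Lemma 3 gives the second inequality in (19). ∎

### 5.3 Minimax Error

Let $\mathcal T$ be a nonempty class of targets whose entropies have a finite supremum $h_*$. The class may consist of a single target. Define
$$J^*\triangleq\inf_{\text{controllers}}\ \sup\ \limsup_{T\to\infty}J_T,$$
where the supremum ranges over targets in $\mathcal T$, servicer dynamics satisfying Assumption 2, and initial states. A *dilation* of $(f_0,K)$ is a target $(\kappa f_0(\cdot/\kappa),\kappa K)$ with $\kappa\ge1$. Its orbits are scaled by $\kappa$, and its entropy is unchanged.

**Corollary 1.** *Under Assumptions 1–3, $J^*/(2\sigma^2)\to3N\lambda+h_*$ as $\sigma\to0$. If $h_*=0$ or $\mathcal T$ is closed under dilations, then for every $\sigma>0$,*
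$$J^*=2\sigma^2(3N\lambda+h_*).$$
*For controllers with $G$ isolated groups, both statements hold as lower bounds with $Gh_*$ in place of $h_*$.*

*Proof.* Theorem 2 gives the upper bound. If $h_*=0$, sum (14) over the columns of $\mathcal H^{1/2}$. Otherwise, use (15) with a target in $\mathcal T$ and $h'$ close to $h_*$. The denominator tends to one as $\sigma\to0$. It also tends to one along dilations, since these replace $D$ by $\kappa^2D$ in Lemma 4. ∎

**Corollary 2.** *Let Assumptions 1–3 hold and $h_*=0$.*

*(a) The minimax long-run average of $\mathbb E\,e_i^\top R_i^{-1}e_i$ is $6\sigma^2\lambda$, and one controller attains it for all $i$ simultaneously. The minimax long-run average of $\mathbb E\|e_i\|^2$ lies between $2\sigma^2\lambda\operatorname{tr}R_i$ and $6\sigma^2\lambda\|R_i\|$, which differ by a factor of at most three.*

*(b) For the dynamics (4) and almost every initial state of the servicers, the controller with $S=\mathcal V$ gives $\Sigma_T\to2\sigma^2\lambda\mathcal H^{-1}$.*

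*Proof.* For the upper bounds in (a), let each servicer use the design with $S=\{i\}$. For the lower bounds, sum (14) over the columns of $R_i^{-1/2}$, or of $I_3$, placed in block $i$.

For (b), apply (14) to a countable dense set of vectors $c$. By Theorem 2, $\Sigma_T$ is bounded for large $T$. Every limit point $\Sigma$ satisfies $\Sigma\succeq2\sigma^2\lambda\mathcal H^{-1}$ and $\operatorname{tr}(\mathcal H\Sigma)\le6N\sigma^2\lambda$. These two inequalities force equality. ∎

Theorem 1(a) also limits guarantees of the type given in [1]. Suppose that, for the dynamics (4), a controller ensures $\mathbb E\|e(t)\|^2\le C\mathrm e^{-c_1t}+\rho^2$ with $c_1>0$ on an open set of servicer initial states. Then
$$\rho^2\ge2\sigma^2\lambda\operatorname{tr}\mathcal H^{-1},$$
whatever its observer, gains or network architecture.

## 6 Examples

*Chain.* Consider a chain in which only servicer 1 senses the target, with $C_1=I_3$. The $(i,j)$ block of $\mathcal H^{-1}$ is $\min\{i,j\}I_3$. For a target of zero entropy, such as a periodic orbit, the minimax long-run average of $\mathbb E\|e_i\|^2$ is exactly $6i\sigma^2\lambda$.

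*Partial sensors.* Consider three mutually adjacent servicers, where $C_i$ is the $i$th row of $I_3$. No proper subset of these sensors makes the target trackable. Here $R_1=\operatorname{diag}(1,\frac53,\frac53)$, and the other blocks are permutations of it. For $h=0$, each servicer's minimax mean-square error lies between $\frac{26}3\sigma^2\lambda$ and $10\sigma^2\lambda$.

*Chaotic target.* If one coordinate of the target oscillates harmonically and weakly forces a Duffing oscillator in another, there is a compact invariant set with $h>0$ [20, Chapter 4]. For the three servicers above, $J^*/(2\sigma^2)$ tends to $9\lambda+h$ as $\sigma\to0$. Without communication, the corresponding lower limit is at least $9\lambda+3h$.

*Neutral servicers.* The linear Clohessy–Wiltshire equations have only polynomially growing solutions, so $\Lambda_i=0$. If also $h=0$, Theorem 2 gives $J_T\to0$ at every noise level, although the controller is not told the dynamics.

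## 7 Conclusion

Under white measurement noise and Assumptions 1–3, the minimax time-averaged error in the norm of the interaction matrix is $2\sigma^2(3N\lambda+h)$. This holds to leading order at small noise for any fixed target, and at every noise level for targets of zero entropy or arbitrary scale. Ignorance of the dynamics adds nothing to this worst-case value, whereas the absence of communication multiplies the target's share by at least $N$.

The matching controller is an existence result. It requires unbounded thrust, sampling rate and computation, and it bounds a long-run average rather than the error at each instant. The exact value without communication, the exact Euclidean constant for anisotropic $R_i$, and the effect of thrust limits are not determined here.
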